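# Probabilistic Forwarding of Coded Packets with Node-Dependent Probabilities: A Tight log* Price of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source has $k$ data packets to broadcast over a connected network with noiseless links, $N\ge3$ nodes and maximum degree $\Delta$. Each node has its own cost per transmission, and every node must decode with probability at least $1-\delta$, where $\delta\le1/2$. The source applies a maximum distance separable (MDS) code. Every other node decides whether to forward a new packet by tossing a private coin, whose bias is fixed in advance from the topology and the costs. We show that on every such network, for $k\ge\log_2(1/\delta)$, a code of rate $1/2$ and suitable biases use at most $O(\log^*\Delta)$ times the energy of the best scheme in which relays only forward, however that scheme coordinates its relays. Against schemes with network coding at every node, the factor is $O(\log\log N)$, and it is constant when all costs are equal. Examples show that neither the $\log^*$ factor nor the $\log\log$ factor can be improved, whatever the code length.

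## I. Introduction

Nodes in an ad-hoc network often have small batteries and little computing power. A broadcast protocol should therefore use few transmissions and ask little of the relays. Probabilistic forwarding [4] asks very little: a node that hears a new packet tosses a coin, and either repeats the packet or stays silent.

Vinay Kumar, Antony and Kashyap [2] combined this rule with coding at the source. The $k$ data packets are expanded into $n$ coded packets, any $k$ of which suffice for decoding. Vinay Kumar and Kashyap [1] found that this redundancy saves energy on large grids but not on binary trees. Random geometric graphs were studied in [3]. These analyses treat particular topologies, and they compare the protocol with its own uncoded version.

We ask how the protocol compares with the best possible scheme on an arbitrary network. The protocol gives up two things. Its relays do not coordinate their decisions, and they do not code. We determine the worst-case cost of the first sacrifice, and of the two together, up to constant factors.

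Our setting differs from that of [1] in three ways. Nodes may have different transmission costs. Every node must decode with probability at least $1-\delta$, whereas a "near-broadcast" in [1] requires this only on average over the nodes. Finally, the forwarding probability may depend on the node. For $k\ge\log_2(1/\delta)$, we obtain the following worst-case energy ratios. The upper bounds use $n=2k$, and the lower bounds hold for all $n$.

| Competing scheme | Equal costs | Arbitrary costs |
|---|---|---|
| Coding at the source, fully coordinated forwarding | $\Theta(1)$ | $\Theta(\log^*N)$ |
| Network coding at every node | $\Theta(1)$ | $\Theta(\log\log N)$ |

The $\log^*$ entry is the main result. Its upper bound holds with $\Delta$ in place of $N$.

Uncoded broadcast amounts to choosing connected dominating sets. Censor-Hillel, Ghaffari and Kuhn [5] and Ene, Korula and Vakilian [6] showed that these lose a factor $\Theta(\log N)$, in the worst case, against the cut-set bound. Network coding [8] can give logarithmic energy gains [9], but requires the relays to code. Erasure coding at the source combined with coordinated routing was studied for wired networks by Chekuri, Fragouli and Soljanin [10]. The closest results on independent decisions concern a common sampling probability. In a $\kappa$-connected graph, a probability of order $\sqrt{(\log N)/\kappa}$ preserves connectivity, and this is tight [5], [7], although the cut-set bound asks only for $1/\kappa$. Independence is known to cost a constant factor for monotone submodular objectives [11], but being reached from the source is not submodular.

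Section II formulates the problem. Section III treats equal costs, and Section IV treats arbitrary costs. The longer proofs are in the Appendix.

## II. Problem Formulation

Let $G=(V,E)$ be a connected undirected graph with $N\ge3$ nodes, maximum degree $\Delta$ and source $s$. A transmission by $v$ carries one packet to all neighbours of $v$ and costs $c_v\ge0$. The *energy* of a scheme is its expected total cost. As in [1], there are no collisions, and the field is large enough for the required MDS codes to exist.

For $F\subseteq V$, let $F^+$ consist of $F$ and its neighbours, and put $v^+=\{v\}^+$. For a vector $x$, write $x(F)=\sum_{v\in F}x_v$ and $c\cdot x=\sum_vc_vx_v$. A *separator* is a set $X\subseteq V\setminus\{s\}$ that meets every path from $s$ to some node $t\notin X$. Logarithms written $\log$ are to base 2, and $\log^*y$ is the number of times $\log$ must be applied to $y$ to obtain a value at most 1. Throughout, $0<\delta\le1/2$.

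We consider three nested classes of schemes.

1. In a *general scheme*, the sequence of transmitting nodes may be random but is independent of the data. Each transmitted packet is any function of the scheme's randomness and of what the sender has heard (of the data, for the source). A node *decodes* if, given the randomness, what it hears determines the data.
2. In a *forwarding scheme*, the source produces $n\ge k$ packets with an MDS code, and the other nodes transmit only packets they have heard. Their decisions may be coordinated in any way.
3. In *probabilistic forwarding*, there is a vector $p\in[0,1]^V$ with $p_s=1$. Node $v$ forwards a packet with probability $p_v$ on first hearing it, independently over nodes and packets.

A scheme is *$\delta$-reliable* if each node decodes with probability at least $1-\delta$. Let $\tau^*_{k,n,\delta}$ be the least energy of $\delta$-reliable probabilistic forwarding with parameters $k$ and $n$.

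Our benchmarks $\mathcal E_{\rm nc}$ and $\mathcal E_{\rm fw}$ are the infima of the energy per data packet over all $\frac12$-reliable general schemes and forwarding schemes, respectively, with any number of data packets. Thus

$$\mathcal E_{\rm nc}\le\mathcal E_{\rm fw}\le\tau^*_{k,n,\delta}/k. \tag{1}$$

A common forwarding probability cannot come close to these benchmarks in general. Take a clique containing $s$, and attach one pendant node to another member of the clique. Then $2k$ transmissions suffice. With a common probability $p$, the pendant node forces $np\ge k/2$, and the clique makes at least $(N-2)k/2$ transmissions on average.

Call $p$ *good* if every node hears a given packet with probability at least $6/7$. The following lemma is proved in Appendix A.

**Lemma II.1.**

(a) *If $p$ is good and $k\ge\log(1/\delta)$, then $\tau^*_{k,2k,\delta}\le2k\,(c\cdot p)$.*

(b) *In a $\delta$-reliable general scheme, write the expected number of transmissions by $v$ as $(1-\delta)kx_v$. Then*

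$$x_s\ge1\quad\text{and}\quad x(X)\ge1\ \text{ for every separator }X. \tag{2}$$

## III. Equal Costs

When $c\equiv1$, the energy is the expected number of transmissions, which is the measure used in [1]. Let $\gamma$ be the domination number of $G$. Let $\gamma^*$ be the fractional domination number, the minimum of $x(V)$ over $x\ge0$ with $x(v^+)\ge1$ for all $v$.

**Theorem III.1.** *Let $c\equiv1$.*

(a) *Every $\delta$-reliable general scheme has energy at least $(1-\delta)k\gamma^*$. If $k\ge\log(1/\delta)$, then*
$$\tau^*_{k,2k,\delta}\le16k\gamma^*\le32k\,\mathcal E_{\rm nc}.$$

(b) *If $k\ge2N$, then $k\gamma/2\le\tau^*_{k,k,\delta}\le4k\gamma$.*

The proof is in Appendix B. For long messages, the gain from coding is therefore within absolute constants of $\gamma/\gamma^*$ on every graph. On a tree this ratio is 1 [12], in keeping with the findings of [1].

## IV. Arbitrary Costs

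The proof of Theorem III.1 uses a small permanent backbone that comes within two hops of every node. With unequal costs, a small backbone need not be cheap. We instead start from a coordinated scheme and remove its correlations.

### A. Random covers

A *relay set* is a set $F\ni s$ that induces a connected subgraph. If the nodes of $F$ forward a packet, the nodes of $F^+$ hear it. A *$(C,\eta)$-cover* is a random relay set $F$ such that

$$\mathbb E[c(F)]\le C\quad\text{and}\quad\mathbb P(v\notin F^+)\le\eta\ \text{ for all }v\in V.$$

**Lemma IV.1.** *A $\frac12$-reliable forwarding scheme with $k$ data packets and energy $k\mathcal E$ yields an $(8\mathcal E,1/16)$-cover.*

*Proof.* Run the scheme, choose one of its $n$ packets uniformly, and record the set of nodes that transmit it. This set is empty or is a relay set. Its expected cost is at most $k\mathcal E/n$, and each $v\ne s$ hears the packet with probability at least $k/(2n)$.

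Let $F$ be the union of $\{s\}$ and a $\mathrm{Poisson}(6n/k)$ number of independent such sets. Then $\mathbb P(v\notin F^+)\le e^{-3}<1/16$ and $\mathbb E[c(F)]\le c_s+6\mathcal E$. Lemma II.1(b) gives $c_s\le2\mathcal E$. ∎

### B. Relating covers to probabilistic forwarding

**Proposition IV.2.** *Suppose that there is a $(C,1/K)$-cover, where $K\ge16$ is an integer. Put $K_1=K$ and $K_{i+1}=2^{K_i}$, and let $H\ge0$ be the least integer with $K_{H+1}\ge\Delta$. Then there is a good vector $p$ with*
$$c\cdot p\le(25H+3)\,C.$$

The proof is in Appendix C. Setting $p_v=\mathbb P(v\in F)$ does not work, since a long path that is switched on as a whole in $F$ is seldom switched on by independent coins. We proceed in stages.

Suppose that each node has been served by the earlier stages with probability at least $1-1/K_i$. Draw $K_i$ fresh copies of $F$. Their unserved members can all be made permanent relays, at expected cost $C$. Their served members receive a probability of order $1/K_i$ per copy. A node covered by half the copies is then joined by permanent relays to served nodes of constant total probability. The chance of remaining unserved falls from $1/K_i$ to $2^{-K_i}$. To keep failures from accumulating over the stages, we give larger probabilities to the rare nodes that were served late.

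### C. Comparison with coordinated forwarding

We can now state the main result.

**Theorem IV.3.**

(a) *For every network, all costs and all $k\ge\log(1/\delta)$,*
$$\tau^*_{k,2k,\delta}\le400\,(\log^*\Delta)\;k\,\mathcal E_{\rm fw}.$$

(b) *There are an absolute constant $a_0>0$ and arbitrarily large networks, each with only two distinct costs, on which $\mathcal E_{\rm fw}>0$ and*
$$\tau^*_{k,n,\delta}\ge a_0\,(\log^*N)\;k\,\mathcal E_{\rm fw}\qquad\text{for all }n\ge k\ge1.$$

*Proof of (a).* Apply Lemma IV.1, and then Proposition IV.2 with $K=16$. Here $H=\max\{\log^*\Delta-3,0\}$, so $25H+3\le25\log^*\Delta$. Now use Lemma II.1(a) and take the infimum over forwarding schemes. ∎

Part (b) is proved in Appendix D. Taking $\delta=N^{-2}$ in part (a) shows that, for $k\ge2\log N$, all nodes decode simultaneously with probability at least $1-1/N$.

### D. Comparison with network coding

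Proposition IV.2 needs only one stage if the cover misses each node with probability at most $1/\log N$. Such a cover can be built from the cut-set conditions alone.

**Proposition IV.4.** *Let $x\ge0$ satisfy (2), let $\Lambda>c\cdot x$, and put $K=\max\{16,\lceil\log N\rceil\}$. There is a $(C,1/K)$-cover with $C=O(\Lambda\log K)$, where the implied constant is absolute.*

The proof is in Appendix E.

**Theorem IV.5.** *There are absolute constants $a_1,a_2>0$ with the following properties.*

(a) *For every network, all costs and all $k\ge\log(1/\delta)$,*
$$\tau^*_{k,2k,\delta}\le a_1(\log\log N)\;k\,\mathcal E_{\rm nc}.$$

(b) *There are arbitrarily large networks on which, for all $n\ge k\ge1$,*
$$\tau^*_{k,n,\delta}/k\ge\mathcal E_{\rm fw}\ge a_2(\log\log N)\,\mathcal E_{\rm nc}>0.$$

*Proof of (a).* For any $\Lambda>2\mathcal E_{\rm nc}$, Lemma II.1(b) supplies an $x$ to which Proposition IV.4 applies. Since $2^K\ge\Delta$, Proposition IV.2 holds with $H\le1$. Now use Lemma II.1(a) and let $\Lambda\downarrow2\mathcal E_{\rm nc}$. ∎

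Part (b) is proved in Appendix F. It shows that the doubly logarithmic loss is already present with perfect coordination.

In all these results, a relay needs only its own probability to make its decisions. The probabilities themselves are chosen with knowledge of the whole network. We leave open whether they can be found by an efficient distributed procedure.

## References

[1] B. R. Vinay Kumar and N. Kashyap, "Probabilistic forwarding of coded packets on networks," arXiv:1901.07498, 2019; extended version, arXiv:2002.04438.

[2] B. R. Vinay Kumar, R. Antony and N. Kashyap, "The effect of introducing redundancy in a probabilistic forwarding protocol," *Proc. NCC*, 2018.

[3] B. R. Vinay Kumar, N. Kashyap and D. Yogeshwaran, "An analysis of probabilistic forwarding of coded packets on random geometric graphs," arXiv:2105.08779, 2021.

[4] Z. J. Haas, J. Y. Halpern and L. Li, "Gossip-based ad hoc routing," *IEEE/ACM Trans. Netw.*, 2006.

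[5] K. Censor-Hillel, M. Ghaffari and F. Kuhn, "A new perspective on vertex connectivity," *Proc. SODA*, 2014.

[6] A. Ene, N. Korula and A. Vakilian, "Connected domatic packings in node-capacitated graphs," arXiv:1305.4308, 2013.

[7] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler and F. Kuhn, "Tight bounds on vertex connectivity under sampling," *ACM Trans. Algorithms*, 2017.

[8] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, 2000.

[9] C. Fragouli, J. Widmer and J.-Y. Le Boudec, "Efficient broadcasting using network coding," *IEEE/ACM Trans. Netw.*, 2008.

[10] C. Chekuri, C. Fragouli and E. Soljanin, "On average throughput and alphabet size in network coding," *IEEE Trans. Inf. Theory*, 2006.

[11] S. Agrawal, Y. Ding, A. Saberi and Y. Ye, "Price of correlations in stochastic optimization," *Oper. Res.*, 2012.

[12] A. Meir and J. W. Moon, "Relations between packing and covering numbers of a tree," *Pacific J. Math.*, 1975.

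[13] S. Guha and S. Khuller, "Approximation algorithms for connected dominating sets," *Algorithmica*, 1998.

[14] M. Hajiaghayi, V. Liaghat and D. Panigrahi, "Online node-weighted Steiner forest and extensions via disk paintings," *Proc. FOCS*, 2013.

[15] J. Cheriyan and M. R. Salavatipour, "Packing element-disjoint Steiner trees," *ACM Trans. Algorithms*, 2007.

[16] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità, "Steiner tree approximation via iterative randomized rounding," *J. ACM*, 2013.

[17] H. R. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congr. Numer.*, 1996.

[18] C. Chekuri and N. Korula, "A graph reduction step preserving element-connectivity and applications," arXiv:0902.2795, 2009.

[19] G. Kortsarz and Z. Nutov, "Approximating some network design problems with node costs," *Proc. APPROX*, 2009.

## Appendix

### A. Proof of Lemma II.1

(a) Each of the $2k$ packets has expected cost at most $c\cdot p$. A given node misses the packets independently, each with some probability $q\le1/7$. By the Chernoff bound, it misses more than $k$ of them with probability at most $(4q(1-q))^k\le2^{-k}\le\delta$.

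(b) Suppose that $X$ separates $t$ from $s$, and fix the randomness of the scheme. By induction over the transmissions, everything heard in the component of $t$ in $G-X$ is a function of the packets sent by $X$. If $t$ decodes, these packets determine the data, so there are at least $k$ of them. This happens with probability at least $1-\delta$, which gives $x(X)\ge1$. Likewise, everything heard in the network is a function of the packets sent by $s$, which gives $x_s\ge1$. ∎

### B. Proof of Theorem III.1

(a) Condition (2) implies $x(v^+)\ge1$ for every $v$, because either $s\in v^+$ or the neighbours of $v$ form a separator. The lower bound follows, and so does $\gamma^*\le2\mathcal E_{\rm nc}$.

For the upper bound, let $x$ attain $\gamma^*$. We grow a relay set $S$ greedily, in the manner of [13], starting from $S=\{s\}$.

- If some $v$ is at distance exactly 3 from $S$, add the three nodes of a shortest path to $v$. Since $v^+$ was disjoint from $S^+$, the quantity $x(S^+)$ grows by at least 1.
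- Otherwise all nodes are within distance 2 of $S$. If some $v$ has $x(v^+\setminus S^+)>1/2$, add the at most two nodes of a shortest path to $v$. Then $x(S^+)$ grows by more than $1/2$.

The inequality $|S|\le4x(S^+)$ holds initially and is preserved. When neither step applies, we have $|S|\le4\gamma^*$ and $x(v^+\cap S^+)\ge1/2$ for all $v$.

Put $p_v=1$ on $S$ and $p_v=1-e^{-4x_v}$ elsewhere, so that $\sum_vp_v\le8\gamma^*$. Nodes of $S^+$ hear every packet. Any other node misses a packet only if all its neighbours in $S^+$ stay silent, which has probability at most $e^{-2}<1/7$. So $p$ is good, and Lemma II.1(a) applies.

(b) If $n=k$, each node must hear a given packet with probability at least $2^{-1/k}\ge1-1/k$. For $k\ge2N$, the packet therefore reaches all nodes with probability at least $1/2$, and its transmitters then form a dominating set. This proves the lower bound.

For the upper bound, add $s$ to a minimum dominating set. While this set is disconnected, two of its components can be joined by adding at most two nodes. We obtain a dominating relay set of size at most $3\gamma+1\le4\gamma$, and we take $p$ to be its indicator. ∎

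### C. Proof of Proposition IV.2

**Levels.** Take the following independent copies of the cover:

- one copy $F_0$;
- for each $1\le i\le H$, a block of copies $F_{i,1},\dots,F_{i,K_i}$;
- an infinite sequence $F'_1,F'_2,\dots$.

Define the *level* $h(v)$ to be 0 if $v\in F_0^+$. Otherwise, let it be the least $i\in\{1,\dots,H\}$ such that $v\in F_{i,l}^+$ for at least $K_i/2$ indices $l$. If there is no such $i$, put $h(v)=H+1$.

The probability that $v$ is missed by more than half of block $i$ is at most $2^{K_i}16^{-K_i/2}=1/K_{i+1}$. Together with $\mathbb P(v\notin F_0^+)\le1/K_1$, this gives

$$\mathbb P(h(v)\ge i)\le1/K_i\qquad(1\le i\le H+1). \tag{3}$$

In particular, $\mathbb E[h(v)+1]\le2$. Note that $\min\{h(v),i\}$ depends only on $F_0$ and the blocks before $i$, so it is independent of block $i$.

Let $U_0$ be the set of nodes of level $H+1$, and put $U_l=U_{l-1}\setminus(F'_l)^+$. Almost surely, $U_l$ is eventually empty.

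**The probabilities.** Let $B$ consist of:

- the nodes of $F_0$;
- for all $i$ and $l$, the nodes $v\in F_{i,l}$ with $h(v)\ge i$;
- for all $l\ge1$, the nodes of $F'_l$ that have a neighbour in $U_{l-1}$.

By (3) and independence,

$$\mathbb E[c(B)]\le C+\sum_{i=1}^HK_i\cdot\frac C{K_i}+\sum_{l\ge1}\frac{\Delta}{K_{H+1}}\,16^{-(l-1)}\,C\le(H+3)C.$$

For $1\le i\le H$, define

$$y_i(v)=12\,(h(v)+1)\,\mathbf 1\{h(v)<i\}\,\frac{|\{l:v\in F_{i,l}\}|}{K_i}. \tag{4}$$

The last factor is independent of the others, so $\mathbb E[c\cdot y_i]\le24C$.

Fix an outcome of all the copies for which $U_l$ is eventually empty and $c(B)+\sum_ic\cdot y_i\le(25H+3)C$. Set

$$p_v=1\quad(v\in B),\qquad p_v=1-\exp\Big(-\sum_{i=1}^Hy_i(v)\Big)\quad(v\notin B).$$

Then $p_s=1$ and $c\cdot p\le(25H+3)C$. It remains to show that $p$ is good. From now on, the only randomness is that of the forwarding decisions.

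**Nodes of level at most $H$.** Let $\xi_i(v)$ be independent Bernoulli variables with means $1-e^{-y_i(v)}$. We realize the protocol by letting $v$ forward if $v\in B$ or if some $\xi_i(v)$ equals 1.

Say that $t$ is *$i$-reached* if there is a path from $s$ to $t$ on which every node $v\ne t$ lies in $B$ or has $\xi_j(v)=1$ for some $j\le i$. Such a node hears the packet. We claim that if $h(t)=i\le H$, then

$$\mathbb P(t\text{ is not }i\text{-reached})\le\varepsilon_i:=\tfrac18(1-2^{-i}). \tag{5}$$

For $i=0$ this holds because $F_0\subseteq B$. Let $i\ge1$, and assume (5) for all lower levels.

The set $I=\{l:t\in F_{i,l}^+\}$ has at least $K_i/2$ elements. For each $l\in I$, choose a path from $s$ to $t$ whose nodes other than $t$ lie in $F_{i,l}$. Let $f_l$ be its last node of level less than $i$. This node exists because $h(s)=0$, and it differs from $t$. All nodes strictly between $f_l$ and $t$ belong to $B$. Hence $t$ is $i$-reached whenever some $f_l$ is $h(f_l)$-reached and has $\xi_i(f_l)=1$.

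The nodes $f_l$ need not be distinct. However, (4) counts multiplicities, so for every $I'\subseteq I$,

$$\mathbb P\big(\xi_i(f_l)=0\text{ for all }l\in I'\big)\le\exp\Big(-\frac{12}{K_i}\sum_{l\in I'}(h(f_l)+1)\Big). \tag{6}$$

Among the $f_l$ with $\xi_i(f_l)=1$, let $f$ be one of lowest level, with ties broken in a fixed order. Let $\mu\le i-1$ be an integer median of the numbers $h(f_l)$, $l\in I$. At least $K_i/4$ indices have $h(f_l)\ge\mu$, and at least $K_i/4$ have $h(f_l)\le\mu$. Applying (6) to these two sets gives

$$\mathbb P(f\text{ does not exist})\le e^{-3(\mu+1)}\le\frac{2^{-\mu}}{16},\qquad\mathbb P(f\text{ exists and }h(f)\le\mu)\ge1-e^{-3}\ge\frac12.$$

The choice of $f$ depends only on $\xi_i$. Whether a node $v$ of level less than $i$ is $h(v)$-reached depends only on $\xi_1,\dots,\xi_{i-1}$. We may therefore condition on $\xi_i$ and apply the induction hypothesis to $f$. Since $\varepsilon_j$ increases with $j$,

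$$\mathbb P(t\text{ is not }i\text{-reached})\le\frac{2^{-\mu}}{16}+\frac{\varepsilon_\mu+\varepsilon_{i-1}}2=\frac18-\frac{2^{-i}}8=\varepsilon_i.$$

This proves (5). So every node outside $U_0$ hears the packet with probability at least $7/8$.

**Nodes of level $H+1$.** Suppose that the same is true of every node outside $U_{l-1}$, and let $t\in U_{l-1}\setminus U_l$. Choose a path from $s$ to $t$ whose nodes other than $t$ lie in $F'_l$. Let $w$ be its last node outside $U_{l-1}$.

Every node of the path from $w$ onwards, other than $t$, has its successor in $U_{l-1}$ and hence belongs to $B$. Thus $t$ hears the packet whenever $w$ does. By induction on $l$, every node hears the packet with probability at least $7/8$, and $p$ is good. ∎

### D. Proof of Theorem IV.3(b)

Both lower bounds use the following fact. If $j\le\kappa/2$, the fraction of $\kappa$-subsets of $[2\kappa]=\{1,\dots,2\kappa\}$ that avoid a given set of at most $j$ elements is at least

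$$\prod_{i=0}^{j-1}\frac{\kappa-i}{2\kappa-i}\ge3^{-j}. \tag{7}$$

**The network.** Put $M=\binom{2\kappa}{\kappa}$. The source is adjacent to *relays* $f_1,\dots,f_{2\kappa}$, each of cost 1. For each $\kappa$-subset $A\subseteq[2\kappa]$ there is a *hub* $u_A$. For each $l\in A$ there is a *connector* $z_{A,l}$, adjacent to $f_l$ and $u_A$. All nodes other than the relays cost $1/M$. Since $N=1+2\kappa+(\kappa+1)M$, we have $\log^*N\le\log^*\kappa+O(1)$.

**A coordinated scheme.** Encode $\kappa$ data packets into $2\kappa$ coded packets. Let packet $l$ be transmitted by $s$, by $f_l$, and by $z_{A,l}$ and $u_A$ for every $A\ni l$. The relays hear all packets. The hub $u_A$ and all its connectors hear the $\kappa$ packets indexed by $A$. So all nodes decode, and the energy is $4\kappa+2\kappa/M\le5\kappa$. Thus $\mathcal E_{\rm fw}\le5$. Also $\mathcal E_{\rm fw}\ge c_s/2>0$.

**Independent decisions.** Consider $\frac12$-reliable probabilistic forwarding with any $k$ and $n$, and let its energy be $k\mathcal E$. Put $\lambda_l=np_{f_l}/k$, and let $\beta_{A,l}$ be the forwarding probability of $z_{A,l}$.

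A packet reaches $u_A$ only if both $f_l$ and $z_{A,l}$ choose to forward it for some $l\in A$. The hub must hear at least $k/2$ distinct packets on average, so

$$\sum_{l\in A}\lambda_l\beta_{A,l}\ge\tfrac12\qquad\text{for every }A. \tag{8}$$

Relay $f_l$ makes $k\lambda_l$ transmissions on average. A connector hears at least $k/2$ distinct packets on average, and whether it hears a packet is independent of its own coin. Therefore

$$\sum_l\lambda_l\le\mathcal E,\qquad\frac1M\sum_A\sum_{l\in A}\beta_{A,l}\le2\mathcal E. \tag{9}$$

In particular, $\mathcal E\ge1/2$. Relabel so that $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_l=0$ for $l>2\kappa$. Then $\lambda_l\le\mathcal E/l$. Define

$$D=\lceil8\mathcal E^2\rceil,\qquad l_0=0,\qquad l_{i+1}=D\,3^{l_i}.$$

Suppose that $l_i\le\kappa/2$. By (7) and (9), some $A$ disjoint from $[l_i]$ satisfies $\sum_{l\in A}\beta_{A,l}\le2\mathcal E3^{l_i}$. For this $A$, the indices $l>l_{i+1}$ contribute at most $2\mathcal E^23^{l_i}/l_{i+1}\le1/4$ to (8). Hence

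$$\sum_{l_i<l\le l_{i+1}}\lambda_l\ge\tfrac14.$$

These intervals are disjoint. By (9), the first index $I$ with $l_I>\kappa/2$ therefore satisfies $I\le4\mathcal E$.

Finally, $l_{i+1}+D\le4^{l_i+D}\le2^{2^{l_i+D}}$, so $\log^*(l_I+D)\le2I+\log^*D$. It follows that

$$\log^*N\le8\mathcal E+\log^*\lceil8\mathcal E^2\rceil+O(1)=O(\mathcal E).$$

Together with $\mathcal E_{\rm fw}\le5$, this proves the claim. ∎

### E. Proof of Proposition IV.4

We first sample a set of terminals that is likely to dominate any given node, and then connect the terminals, as in [6]. The connection has two steps. One joins most terminals by paths of moderate total cost, charging them to disjoint node-weighted balls (compare [14]). The other replaces nearly all of these paths. It combines the sampling of Cheriyan and Salavatipour [15] with the geometric cost decay used by Byrka et al. [16].

We use one external result, due to Hind and Oellermann [17]; see also [18, Theorem 1.3].

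> *Suppose that a graph has a set of pairwise non-adjacent terminals, no two of which can be separated by deleting fewer than $m$ non-terminals. For any edge between two non-terminals, either its deletion or its contraction preserves this property.*

Repeating this step removes all edges between non-terminals. It yields disjoint connected sets of non-terminals of the original graph, called *pieces*. For every division of the terminals into two non-empty parts, at least $m$ pieces are adjacent to both parts, since deleting these pieces separates the parts in the reduced graph.

By increasing $x$ slightly, we may assume that it is rational, with $c\cdot x\le\Lambda$. Put $J=\lceil\log N\rceil\le K$ and $a=6\ln K$. A *sample* is a set that contains each $v$ independently with probability $1-e^{-ax_v}$. Its expected cost is at most $a\Lambda$.

**Step 1: Terminals.** Let $P$ consist of $s$ and a sample, so that $\mathbb E[c(P)]\le(a+1)\Lambda$. By (2), each node lies in $P^+$ except with probability $e^{-a}$. Condition on $P$, call its members terminals, and reset their costs to zero.

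Let $d(u,v)$ be the least cost of the interior nodes of a path from $u$ to $v$. Then $d(u,w)\le d(u,v)+c_v+d(v,w)$. For $u\in P$ and $0\le z<d(u,s)$, define

$$X(u,z)=\{v:d(u,v)\le z<d(u,v)+c_v\}.$$

This set contains no terminal. On any path from $u$ to $s$, it contains the node just before the first node at distance greater than $z$ from $u$. Hence it is a separator, and $x(X(u,z))\ge1$. Integrating over $z$ gives $d(u,s)\le\Lambda$.

**Step 2: Links.** For $j\ge0$, put $\rho_j=2^j\Lambda/N$. Let $Q_j$ be a maximal set of terminals that contains $s$ and has pairwise distances greater than $\rho_j$. Let $q_j(v)$ be a fixed nearest point of $Q_j$ to $v$. Then $d(u,q_j(u))\le\rho_j$ for $u\in P$, and $Q_j=\{s\}$ for $j\ge J$.

A *state* is a pair $(u,j)$ with $u\in Q_j\setminus\{s\}$. Define

$$D(u,j)=\{v:d(u,v)\le\rho_j/4\},\qquad D^*(u,j)=\{v\in D(u,j):c_v>\rho_j/4\}.$$

The state is *heavy* if $x(D^*(u,j))\ge1/2$, and *light* otherwise.

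For a light state and $0\le z\le\rho_j/4$, the set $X(u,z)\setminus D^*(u,j)$ lies in $D(u,j)$ and has $x$-mass at least $1/2$. Integrating over $z$,

$$\sum_{v\in D(u,j)\setminus D^*(u,j)}c_vx_v\ge\rho_j/8.$$

For fixed $j$, the sets $D(u,j)\setminus D^*(u,j)$ are disjoint, since a common node would put two points of $Q_j$ within distance $3\rho_j/4$. Consequently,

$$\sum_{(u,j)\text{ light}}\rho_j\le8J\Lambda. \tag{10}$$

Take a fresh sample $R$, and fix an ordering of the nodes by non-decreasing cost. From each terminal $t$, start a walk by moving to $(q_0(t),0)$. The walk *succeeds* when its first coordinate is $s$. Until then it moves as follows.

- From a light state $(u,j)$, it moves to $(q_{j+1}(u),j+1)$.
- At a heavy state $(u,j)$, it *fails* if $R\cap D^*(u,j)$ is empty. Otherwise, let $v$ be the first node of this set, and let $i$ be least with $\rho_i\ge4c_v$. The walk moves *through $v$* to $(q_i(v),i)$.

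In the second case, $i>j$ and $\rho_i<8c_v$, and the destination depends only on $v$.

A walk visits at most $J$ states. At a heavy state, reveal the membership in $R$ of the nodes of $D^*(u,j)$ in order, stopping at $v$. The revealed nodes cost at most $c_v\le\rho_i/4$. Every later set $D^*$ on the walk contains only more expensive nodes, and so is entirely unrevealed. Each walk therefore fails with probability at most $Je^{-a/2}$.

For each $v$ through which some walk moves, put $v$ and the interior of one shortest path from $v$ to $q_i(v)$ into a set $Y$. Since

$$d(v,q_i(v))\le d(v,u)+d(u,q_i(u))\le9c_v,$$

we have $c(Y)\le10c(R)$.

Record each move as a *link* between its two terminals. For an initial move or a light move, the link's nodes are the interior nodes of a shortest path between the terminals. For a move from $(u,j)$ through $v$, they are the interior nodes of a shortest path from $u$ to $v$. In either case, the link's nodes together with $P\cup Y$ connect its two terminals. The *length* of a link is the cost of its nodes.

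Each visited state produces at most one link, however many walks visit it. The initial links have total length at most $N\rho_0=\Lambda$. By (10), the light links have total length at most $16J\Lambda$. The link out of a heavy state $(u,j)$ has length at most $\rho_j/4$, and there are three ways in which such a state can be entered:

- by an initial move, and these states contribute at most $\Lambda/4$ in total;
- from a light state, and these contribute at most $4J\Lambda$ by (10);
- through some $v\in R$, and each such $v$ accounts for one state, contributing at most $2c_v$.

The total length $W$ of the links thus satisfies

$$W\le(20J+2)\Lambda+2c(R). \tag{11}$$

Let $P'$ be the set of terminals joined to $s$ by a chain of links. It contains every terminal whose walk succeeds.

**Step 3: Replacing most links.** Condition also on $R$. If $P'=\{s\}$, this step is unnecessary. Otherwise, choose a positive integer $m$ such that every $mx_v$ is an integer, and form an auxiliary graph with terminal set $P'$ as follows.

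Replace each $v\notin P$ by $mx_v$ copies, and each $v\in P\setminus P'$ by $m$ copies. Copies inherit costs and adjacencies. Replace each edge inside $P'$ by $m$ paths of length two, with middle nodes of cost zero. The total cost of this graph is at most $m\Lambda$.

Delete fewer than $m$ non-terminals. The set of nodes outside $P$ with no surviving copy has $x$-mass less than 1, so it is not a separator. Each $t\in P'$ is joined to $s$ by a path avoiding this set, and the path lifts to the surviving auxiliary graph. The Hind–Oellermann theorem therefore applies.

Perform $b=\lceil4\ln K\rceil$ rounds, in each of which every piece is selected independently with probability $1/m$. Let $Z$ be the set of nodes of $G$ with a copy in a selected piece. Then $\mathbb E[c(Z)]\le b\Lambda$, and terminals adjacent to a common selected piece are connected in $G[P\cup Z]$.

Consider any partition of $P'$ into $r$ classes, and merge classes adjacent to a common selected piece. In one round, each of the $r-1$ classes not containing $s$ merges with another class with probability at least $1-(1-1/m)^m\ge1/2$. The number of classes falls by at least half the number that take part in a merger. So a round multiplies the expectation of $r-1$ by at most $3/4$, and the $b$ rounds multiply it by at most $(3/4)^b\le1/K$.

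Let $r(z)$ be the number of classes of $P'$ under the links of length at most $z$. Let $r'(z)$ be the number when the selected pieces are also used. By Kruskal's algorithm, a minimum spanning tree of links on $P'$ has length $\int_0^\infty(r(z)-1)\,dz\le W$. In the same way, once the selected pieces are available, $P'$ can be connected by links of total length $\int_0^\infty(r'(z)-1)\,dz$. The expectation of this length is at most $W/K$. Let $Z'$ be the set of nodes of these links.

**Conclusion.** Let $F$ be the component of $s$ in $G[P\cup Y\cup Z\cup Z']$. It contains $P'$. A given node lies in $F^+$ unless it is outside $P^+$, or the walk of a fixed terminal dominating it fails. Hence

$$\mathbb P(v\notin F^+)\le e^{-a}+Je^{-a/2}\le K^{-6}+K^{-2}\le1/K.$$

With the original costs restored, (11) gives

$$\mathbb E[c(F)]\le\Big((a+1)+10a+b+\frac{20J+2+2a}{K}\Big)\Lambda=O(\Lambda\log K).\qquad∎$$

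### F. Proof of Theorem IV.5(b)

The example nests covering problems inside one another. Kortsarz and Nutov [19] proved a doubly logarithmic hardness bound for a related budgeted covering problem.

**The network.** Let $L\ge2$ and $M=\binom{2L}{L}$. The nodes other than $s$ form *bags* of $2L$ nodes, arranged in a rooted tree with depths $0,\dots,L$. Each bag has an *attaching set*, and all nodes of the bag are adjacent to all nodes of that set. There are no other edges.

The attaching set of the root bag is $\{s\}$. A bag at depth $i<L$ has $M$ children, whose attaching sets are its $L$-subsets. A node at depth $i<L$ costs $M^{-i}$. The source and the nodes at depth $L$ cost nothing. Since $N\le1+2L(L+1)4^{L^2}$, we have $\log\log N=O(\log L)$.

**With coding at the relays.** Let the source transmit $L$ data packets. In each bag of depth less than $L$, the $l$th node decodes and then transmits the $l$th packet of a fixed MDS code of length $2L$ and dimension $L$. Every node of a child bag hears $L$ distinct coded packets, and decodes in turn. Each depth contributes energy $2L$, so $\mathcal E_{\rm nc}\le2L$. The root bag is a separator, so Lemma II.1(b) gives $\mathcal E_{\rm nc}\ge1/2$.

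**With forwarding only.** Take a $\frac12$-reliable forwarding scheme with energy $\mathcal E$ per data packet, and let $F$ be the cover from Lemma IV.1. Call a bag *entered* if $F$ meets its attaching set. Since $F$ is connected and contains $s$, a bag that is not entered contains no node of $F$ and has no entered child.

Put $j=\lfloor\log_3L\rfloor\le L/2$. Let $\alpha_i$ be the expected fraction of bags at depth $i$ that are entered. Let $\beta_i$ be the expected fraction that are entered and contain at most $j$ nodes of $F$.

A node at depth $L$ belongs to $F^+$ only if its bag is entered. Hence

$$1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_L\ge15/16.$$

By (7), we have $\alpha_i-\alpha_{i+1}\ge3^{-j}\beta_i$ for $i<L$. Summing over $i$ gives $\sum_{i<L}\beta_i\le3^j/16\le L/16$. There are $M^i$ bags at depth $i$, so

$$8\mathcal E\ge\mathbb E[c(F)]\ge(j+1)\sum_{i<L}(\alpha_i-\beta_i)\ge\tfrac78L\log_3L.$$

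Therefore $\mathcal E_{\rm fw}\ge\frac7{128}(\log_3L)\,\mathcal E_{\rm nc}$. Together with (1) and $\log\log N=O(\log L)$, this completes the proof. ∎
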